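# A Short Proof of the Scenario Bound by Counting Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Calafiore–Campi theorem on the sample complexity of scenario design. The setting is the original one: a linear objective in $n$ variables is minimized under $N$ independent and identically distributed convex constraints, a unique optimizer exists whenever the program is feasible, and the relevant events are measurable.

A linear dependence argument shows that, if the program is feasible, at least $2^{N-n}$ subsamples have the same solution as the full sample. A sum over all subsamples then bounds by $2^n(1-\epsilon/2)^N$ the probability of obtaining a solution whose violation probability exceeds $\epsilon$. The theorem follows at once. The proof needs no appeal to Helly's theorem, no induction, no symmetry argument and no estimate of a binomial coefficient.

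**Keywords and phrases:** Scenario optimization, Probabilistic robustness, Sample complexity, Sample compression, Double counting.

## 1 Introduction

Robust control design often leads to a convex program with infinitely many constraints, one for each value of an uncertain parameter. The scenario approach keeps only $N$ of them, drawn at random. Its justification is Theorem 1 of Calafiore and Campi [6]. Suppose that there are $n$ design variables, that feasible scenario programs have a unique optimizer, and that

$$
N\ \ge\ \frac{2}{\epsilon}\ln\frac1\beta+2n+\frac{2n}{\epsilon}\ln\frac{2}{\epsilon}. \tag{1}
$$

Then, with confidence $1-\beta$, the scenario program is either infeasible or its solution violates a set of constraints of probability at most $\epsilon$.

The proof in [6] looks for one small subsample that reproduces the solution, and pays for the search with a union bound. Much of the work then goes into turning the resulting binomial coefficient into (1).

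The purpose of this paper is to show that the argument becomes shorter if one counts *all* the subsamples that reproduce the solution. A bad solution is reproduced by at least $2^{N-n}$ subsamples. On the other hand, a fixed subsample of size $k$ yields a bad solution that satisfies the other $N-k$ constraints with probability at most $(1-\epsilon)^{N-k}$. Hence

$$
2^{N-n}\cdot\mathrm{Prob}^N\{\text{bad solution}\}\ \le\ \sum_{k=0}^N\binom Nk(1-\epsilon)^{N-k}\ =\ (2-\epsilon)^N,
$$

and the sufficiency of (1) follows by taking logarithms.

Section 2 reviews earlier proofs and fixes the setting. Section 3 states the result, and Section 4 concludes. The complete proof is in Appendix A. Appendix B, which that proof does not use, obtains the refinements of the theorem given in [6].

## 2 Routes to the Scenario Bound

All the proofs discussed below rest on the same geometric fact: the optimum of a convex program in $n$ variables is determined by at most $n$ constraints, see [11, 5]. They differ in how they turn this fact into a probability bound.

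**Small subsamples.** In [6], Helly's theorem is used to bound the number of support constraints, and constraints are then deleted one by one until $n$ remain. The compression argument of Littlestone and Warmuth, see [10], bounds the failure probability by $\binom Nn(1-\epsilon)^{N-n}$. A further chain of inequalities leads to (1).

**The exact tail.** Campi and Garatti [7] obtain the optimal bound $\sum_{i<n}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$. They solve a moment problem for fully supported programs and reduce the general case to that one. Explicit sample sizes follow from estimates of the binomial tail, see [1].

**Large subsamples.** Bousquet, Hanneke, Moran and Zhivotovskiy [3, Theorem 15] divide the sample into $2n$ nearly equal blocks and take a union bound over the choices of $n$ blocks. Their sample size is $2n+\frac2\epsilon(\ln\frac1\beta+n\ln4)$, which gives (1) when $\epsilon\le1/2$. Berger [2, Theorem 2] reduces to the case of a unique compression set and obtains the bound

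$$
\min_{n\le m\le N}\binom Nn\binom mn^{-1}(1-\epsilon)^{N-m}. \tag{2}
$$

To reach (1) from here, one must still choose $m$ and estimate the ratio.

**Recursions on the sample size.** Paccagnan and Tirlea [12] shorten the proof of the a-posteriori compression bounds by means of two relations on a triangular array of probabilities. Calafiore [4, eq. (8)] gives a one-deletion identity that links consecutive sample sizes, and iterating it is another way to reach (2).

### 2.1 Earlier ideas and contribution of this paper

The arguments of [3] and [2] are the closest to ours, since they too exploit the fact that enlarging a determining subsample leaves the solution unchanged. We borrow three further ideas:

- The estimate for a fixed subsample is the standard one of sample compression [10].
- Comparing a sample with a random part of itself, which retains a small defining set with known probability, is a technique of Clarkson and Shor [9] and of Chazelle and Friedman [8] in computational geometry.
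- Our proof of the geometric fact splits a linear relation according to signs, as Radon did in his proof of Helly's theorem [13].

The contribution is the resulting proof, which we have not seen in the scenario or compression literature. Summing over all subsamples removes the blocks and rounding of [3], the uniqueness reduction and choice of $m$ of [2], and the closing algebra of [6]. We claim no new numerical bound, and we do not recover the exact tail of [7].

### 2.2 The design problem

Let $n\ge1$, $c\in\mathbb R^n$ and $\Theta\subseteq\mathbb R^n$, and let $\mathrm{Prob}$ be a probability on an uncertainty set $\Delta$. Given $f:\Theta\times\Delta\to(-\infty,\infty]$, the robust program is

$$
\mathrm{RCP}:\quad \min_{\theta\in\Theta}c^T\theta\quad\text{subject to}\quad f(\theta,\delta)\le0\ \text{ for all }\delta\in\Delta .
$$

**Assumption 1 (convexity)** *The set $\Theta$ is convex, and so is the function $f(\cdot,\delta)$ for every $\delta\in\Delta$.* ⋆

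Closedness of $\Theta$ and continuity of $f(\cdot,\delta)$, also assumed in [6], will not be needed.

## 3 The Scenario Bound

**Definition 1 (violation probability)** *For $\theta\in\Theta$, put $V(\theta)\doteq\mathrm{Prob}\{\delta\in\Delta: f(\theta,\delta)>0\}$.* ⋆

**Definition 2 (scenario programs)** *Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent, each with law $\mathrm{Prob}$. For a nonempty set $I\subseteq\{1,\dots,N\}$, define*

$$
\mathcal P_I:\quad \min_{\theta\in\Theta}c^T\theta\quad\text{subject to}\quad f(\theta,\delta^{(i)})\le0,\ \ i\in I .
$$

*The program with all $N$ constraints is denoted by $\mathrm{RCP}_N$.* ⋆

**Assumption 2 (uniqueness)** *For every point of $\Delta^N$ at which $\mathrm{RCP}_N$ is feasible, it has exactly one optimal solution $\hat\theta_N$.* ⋆

Repeating a constraint does not alter a program, so each $\mathcal P_I$ is itself an instance of $\mathrm{RCP}_N$. Thus, when feasible, $\mathcal P_I$ has a unique solution $\hat\theta_I$, which depends only on the scenarios indexed by $I$. As in [6, Remark 10], all events considered are assumed to be measurable.

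**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\epsilon,\beta\in(0,1)$. For every $N\ge1$,*

$$
\mathrm{Prob}^N\{\mathrm{RCP}_N\text{ is feasible and }V(\hat\theta_N)>\epsilon\}\ \le\ 2^n\Big(1-\frac\epsilon2\Big)^N. \tag{3}
$$

*Suppose that*

$$
N\ \ge\ \frac2\epsilon\Big(\ln\frac1\beta+n\ln2\Big), \tag{4}
$$

*as is the case whenever (1) holds. Then, with probability at least $1-\beta$, either $\mathrm{RCP}_N$ and $\mathrm{RCP}$ are both infeasible, or $\mathrm{RCP}_N$ is feasible and $V(\hat\theta_N)\le\epsilon$.* ⋆

The proof is given in Appendix A.

**Remark 1 (strength of the statement)** Theorem 1 contains [6, Theorem 1] for all values of the parameters. Degenerate programs, atoms of $\mathrm{Prob}$ and infeasible samples are allowed, and none of them needs separate treatment. For $\epsilon=0.01$, $\beta=10^{-4}$ and $n=10$, condition (1) requires 12459 scenarios, while (4) requires 3229. ⋆

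**Remark 2 (why all subsamples)** Suppose that the count in Appendix A.2 is restricted to subsamples of one size $m$, with $n\le m\le N$. A bad solution is then counted at least $\binom{N-n}{m-n}$ times, and the bound becomes

$$
\binom Nm\binom{N-n}{m-n}^{-1}(1-\epsilon)^{N-m}=\binom Nn\binom mn^{-1}(1-\epsilon)^{N-m}.
$$

This gives (2), and for $m=n$ it is the bound in [6, eq. (28)]. The binomial coefficients in those results therefore come from fixing the size of the subsample. They disappear when all sizes are summed. ⋆

## 4 Conclusions

Under convexity, uniqueness of the optimizer and the usual measurability convention, the scenario theorem follows from two elementary facts. The first is that more than $n$ vectors in $\mathbb R^n$ are linearly dependent, which forces a fraction at least $2^{-n}$ of the subsamples to reproduce the solution. The second is the binomial theorem, which shows that this rarely happens for a solution with large violation probability.

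## A Proof of Theorem 1

### A.1 A geometric preliminary

The following lemma is classical. We prove it in full, so that the argument rests on no outside result.

**Lemma 1** *Under Assumption 1, let $\theta^*$ be optimal for $\mathrm{RCP}_N$. There is a nonempty set $S$ of at most $n$ indices such that $\theta^*$ is optimal for $\mathcal P_I$ whenever $I\supseteq S$.* ⋆

**Proof.** Translate coordinates so that $\theta^*=0$. Let $S$ be a smallest nonempty set such that $0$ is optimal for $\mathcal P_S$. Since $0$ satisfies all $N$ constraints, it is also optimal for every $\mathcal P_I$ with $I\supseteq S$.

Suppose that $|S|>n$. By minimality, for each $i\in S$ there is a point $u_i$, feasible for $\mathcal P_{S\setminus\{i\}}$, with $c^Tu_i<0$. These vectors are linearly dependent. Separating the positive and negative terms of a relation among them, and rescaling, we obtain

$$
w\doteq\sum_{i\in P}a_iu_i=\sum_{i\in Q}a_iu_i ,
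$$

where $P,Q\subseteq S$ are disjoint, $P\ne\emptyset$, and the $a_i$ are positive with total sum $1$.

Each index $j\in S$ is absent from at least one of the two sums. That sum expresses $w$ as a convex combination of $0$ and points $u_i$ with $i\ne j$, all of which lie in $\Theta$ and satisfy constraint $j$. Hence $w$ is feasible for $\mathcal P_S$. But the first sum gives $c^Tw<0$, contradicting the optimality of $0$. ⋆

### A.2 Counting subsamples

Let $B$ be the event in (3). For each nonempty $I$, let $E_I$ be the event that $\mathcal P_I$ is feasible, $V(\hat\theta_I)>\epsilon$, and $\hat\theta_I$ satisfies all the constraints outside $I$. The scenarios outside $I$ are independent of each other and of those that determine $\hat\theta_I$, so

$$
\mathrm{Prob}^N(E_I)\le(1-\epsilon)^{N-|I|}. \tag{5}
$$

On $B$, Lemma 1 gives $\hat\theta_I=\hat\theta_N$ for at least $2^{N-n}$ sets $I$, and $E_I$ occurs for each of them. Thus $2^{N-n}\mathbf 1_B\le\sum_I\mathbf 1_{E_I}$. Taking expectations,

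$$
2^{N-n}\,\mathrm{Prob}^N(B)\ \le\ \sum_I(1-\epsilon)^{N-|I|}\ \le\ (2-\epsilon)^N,
$$

which is (3).

Under (4), we get $\mathrm{Prob}^N(B)\le2^ne^{-\epsilon N/2}\le\beta$. Condition (1) implies (4) because $2/\epsilon>2$. Finally, if $\mathrm{RCP}_N$ is infeasible, then so is $\mathrm{RCP}$, whose constraints include the sampled ones. ⋆

## B Ties, missing solutions and weighted counting

The appendices of [6] refine its Theorem 1 in two ways: by a sample size with a free parameter $\nu$, and by a version without Assumption 2. Both follow from the count above.

### B.1 Setting and statement

Put $t_0(\theta)\doteq c^T\theta$, and fix real convex tie-break functions $t_1,\dots,t_p$, with $p\ge0$. Call one point *better* than another if its vector of values $(t_0,\dots,t_p)$ is lexicographically smaller. A *solution* now means a feasible point such that no feasible point is better. Let $B$ be the event that $\mathrm{RCP}_N$ has a solution with $V>\epsilon$. Let $A$ be the event that $\mathrm{RCP}_N$ is infeasible or has a solution.

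**Theorem 2** *Let Assumption 1 hold, and suppose that every $\mathcal P_I$ has at most one solution. For all $\epsilon,\nu\in(0,1)$,*

$$
\mathrm{Prob}^N(B)\ \le\ \nu^{-n}\big(1-(1-\nu)\epsilon\big)^N. \tag{6}
$$

*Suppose also that $\mathrm{Prob}^N(A)>0$, and that adding a constraint to a program that has a solution always leaves it infeasible or with a solution. Then the same bound holds for $\mathrm{Prob}^N(B\mid A)$.* ⋆

### B.2 Proof of Theorem 2

Lemma 1 remains true for solutions in the new sense. In its proof, choose each $u_i$ to be better than $0$. The only step to check is that $w$ is better than $0$. Let $k$ be the first index such that $t_k(u_i)\ne t_k(0)$ for some $i\in P$. Then $t_k(u_i)\le t_k(0)$ for all $i\in P$, with at least one strict inequality. By convexity, $t_l(w)\le t_l(0)$ for $l<k$, and $t_k(w)<t_k(0)$, as required.

Define $E_I$ as before, with "has a solution" in place of "is feasible". Let $q$ be the maximum over $I$ of the probability that $\mathcal P_I$ has a solution. The reasoning behind (5) gives $\mathrm{Prob}^N(E_I)\le q(1-\epsilon)^{N-|I|}$.

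Give each set $I$ the weight $\nu^{|I|}(1-\nu)^{N-|I|}$. The supersets of $S$ have total weight $\nu^{|S|}\ge\nu^n$, so the count of Appendix A.2 becomes

$$
\nu^n\,\mathrm{Prob}^N(B)\ \le\ q\sum_I\nu^{|I|}\big((1-\nu)(1-\epsilon)\big)^{N-|I|}\ \le\ q\big(1-(1-\nu)\epsilon\big)^N .
$$

Since $q\le1$, this proves (6). Under the additional hypothesis, $A$ occurs whenever some $\mathcal P_I$ has a solution, as one sees by adding the other constraints one at a time. Hence $q\le\mathrm{Prob}^N(A)$, and dividing by $\mathrm{Prob}^N(A)$ completes the proof. ⋆

**Remark 3 (the refinements of [6])** Taking $\nu=1/2$ in the conditional bound gives [6, Theorem 4]. For general $\nu$, the right-hand side of (6) is at most $\beta$ as soon as

$$
(1-\nu)\,\epsilon N\ \ge\ \ln\frac1\beta+n\ln\frac1\nu .
$$

Condition (22) of [6] is this same inequality with

$$
n\Big(\epsilon-1+\ln\frac1\epsilon\Big)+\ln\frac{n^n}{n!}
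$$

added to its right-hand side. Both added terms are nonnegative, so that condition is sufficient as well. ⋆
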